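\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\SC}{\mathcal{S_C}}
\newcommand{\Ham}{\operatorname{Ham}_c}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sh}{\operatorname{sh}}

\title{An elementary proof of the approximation theorem\\ for symplectic embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symplectic autoencoders reduce Hamiltonian systems by means of decoders composed of shear maps. Their expressiveness rests on a theorem stated by Feng, Tang, Xie, Zhang and Zhu: on compact subsets of a contractible open set, such decoders approximate every symplectic embedding of positive codimension. We give a self-contained elementary proof that uses neither the Darboux--Weinstein theorem nor Turaev's approximation theorem. An explicit spiral motion lets us move the compact set into a ball, where a rescaling shows that the embedding is exactly the restriction of a Hamiltonian map. A splitting method then produces the shears. The proof covers all contractible open sets and all positive codimensions. It also closes a gap in the original argument, which we exhibit with a pair of linked spheres.
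\end{abstract}

\section{Introduction}

Reduced models of large Hamiltonian systems are expected to be Hamiltonian themselves. This is achieved when the latent space is mapped into the phase space by a symplectic embedding, which may be linear~\cite{PM} or given by a neural network~\cite{BK,FTXZZ}. Shear maps are convenient layers for such a network, since they are symplectic for all parameter values and have explicit inverses~\cite{SympNets}. One therefore wants to know which embeddings they can approximate.

For Hamiltonian maps of the whole space, approximation by shears goes back to Turaev~\cite{Turaev}; Berger and Turaev~\cite{BT} gave another proof. Feng et al.~\cite[Theorem~2.2]{FTXZZ} stated the corresponding result for symplectic embeddings of contractible open sets. They extend the embedding to a thin neighborhood by the tubular neighborhood and relative Darboux--Weinstein theorems, and then quote Turaev's theorem for the extension. However, a symplectic map of an open set need not be a limit of global ones. The classical principle that bridges the two settings assumes a star-shaped domain~\cite{EH,Schlenk}.

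In this paper we prove the theorem directly from textbook facts about flows and triangulations. The three quoted theorems are replaced by short computations: two commuting flows extend the embedding, a rescaling treats a ball, and a splitting into powers of linear forms gives the shears. The remaining step, which is missing from~\cite{FTXZZ}, reduces a contractible set to a ball. Its main idea is that a symplectic subspace of codimension two can be pushed along itself at any variable speed, provided that it spirals in a tiny normal disc to make up for the change of symplectic form.

Most of the tools have well-known origins. The commuting flows come from the classical proof of Darboux's theorem~\cite[\S43]{Arnold}, and the rescaling is the extension after restriction principle~\cite{EH,Schlenk}. Splitting into shear Hamiltonians was studied by Feng and Wang~\cite{FW} and used for universal approximation by Tapley~\cite{Tapley}. The spiral is a symplectic form of Nash's twist~\cite{Nash}, in the spirit of~\cite[\S3.4]{Gromov}, and the induction in which we use it is Stallings' engulfing argument~\cite{Stallings}. Squeezing thin sets by symplectic embeddings is studied in~\cite{GZ}. What we add is that engulfing can be carried out by Hamiltonian flows inside a prescribed contractible open set.

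Section~\ref{sec:main} fixes the notation, states the results and compares them with~\cite{FTXZZ}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} closes with a short discussion.

\section{Approximation of symplectic embeddings}\label{sec:main}

\subsection{Hamiltonian maps, symplectic embeddings and shears}

We equip each $\R^{2d}$ with $\omega=\sum_i dq_i\wedge dp_i$. A smooth function $H$ has the vector field $X_H=(\partial_pH,-\partial_qH)$, so that $\omega(X_H,\cdot)=dH$, and its flow $\phi_H^t$ preserves $\omega$. As in~\cite[Definition~2.3]{FTXZZ}, we assume $1\le k<n$ throughout.

\begin{definition}[Hamiltonian map]
For an open set $W\subset\R^{2n}$, let $\Ham(W)$ be the group of time-one maps of smooth time-dependent Hamiltonians with compact support in $[0,1]\times W$. Its elements are diffeomorphisms of $\R^{2n}$ that fix every point outside $W$.
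\end{definition}

\begin{definition}[Symplectic embedding]
A smooth embedding $\sigma$ of an open subset of $\R^{2d}$ into $\R^{2n}$ is \emph{symplectic} if $\sigma^*\omega=\omega$. The canonical example is $\SC:\R^{2k}\to\R^{2n}$, $\SC(q,p)=((q,0),(p,0))$.
\end{definition}

\begin{definition}[Polynomial shear]
The \emph{polynomial shears} are the maps
\[
(q,p)\mapsto(q+\nabla V(p),\,p)\qquad\text{and}\qquad(q,p)\mapsto(q,\,p+\nabla V(q)),
\]
where $V:\R^n\to\R$ is a polynomial. We say that they are of the first and second kind, respectively.
\end{definition}

\subsection{Factorization and approximation theorems}

We begin with an exact factorization. All proofs are given in Section~\ref{sec:proofs}.

\begin{theorem}[Factorization of symplectic embeddings]\label{thm:factor}
Let $\sigma:\Omega\to\R^{2n}$ be a symplectic embedding of an open set $\Omega\subset\R^{2k}$, and let $\mathcal D$ be a compact subset of a contractible open set $X\subset\Omega$. Then $\sigma=\Phi\circ\SC$ on $\mathcal D$ for some $\Phi\in\Ham(\R^{2n})$.
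\end{theorem}

Integrating the Hamiltonian of $\Phi$ by a splitting method gives the main theorem of~\cite{FTXZZ}.

\begin{theorem}[Approximation of symplectic embeddings]\label{thm:approx}
Under the hypotheses of Theorem~\ref{thm:factor}, for every $\epsilon>0$ there are polynomial shears $\mathcal S_1,\dots,\mathcal S_L$, of the first kind for odd indices and of the second kind for even indices, such that
\[
\|\sigma-\mathcal S_L\circ\cdots\circ\mathcal S_1\circ\SC\|_{C^0(\mathcal D)}<\epsilon .
\]
\end{theorem}

Composition is continuous under locally uniform convergence, so the polynomial potentials may be replaced by members of any class that is $C^1$-dense on compact sets. This gives the neural network version~\cite[Theorem~3.1]{FTXZZ}.

The argument in~\cite{FTXZZ} uses contractibility only to trivialize the symplectic normal bundle. The following example shows that this is not enough.

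\begin{example}[Linked spheres]\label{ex:link}
Take $k=2$, $n=3$ and $\zeta_j=q_j+ip_j$. Let $A_1$ be the unit sphere of $\CC^2$, and let
\[
A_2=\{(10+u,w):u\in\R,\ w\in\CC,\ u^2+|w|^2=1/4\}.
\]
Put $\sigma(\zeta)=(\zeta_1,\zeta_2,0)$ near $A_1$ and $\sigma(\zeta)=(0,\zeta_1-9,\zeta_2)$ near $A_2$. The $2$-sphere $\sigma(A_2)$ meets $\CC^2\times\{0\}$ transversally, at $(0,\frac12,0)$ and $(0,\frac32,0)$ only. Hence $\sigma$ is a symplectic embedding of a neighborhood of $A_1\cup A_2$ with trivial symplectic normal bundle, and $\sigma(A_1)$ and $\sigma(A_2)$ have linking number $\pm1$. The spheres $\SC(A_1)$ and $\SC(A_2)$ have linking number zero, and so do their images under any diffeomorphism $\Phi$ of $\R^6$. Linking numbers are stable under uniformly small perturbations, so the maps $\Phi\circ\SC$ cannot approximate $\sigma$ on $A_1\cup A_2$.
\end{example}

In particular, Turaev's theorem does not hold for arbitrary open sets, which is how it is quoted in~\cite[Lemma~4.1]{FTXZZ}; compare also~\cite[Example~1.2]{Schlenk}. A complete proof must make a further use of contractibility. Ours does so in Lemma~\ref{lem:engulf}.

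\section{Proofs}\label{sec:proofs}

We first show how to move a compact subset of a symplectic subspace into a ball. We then deduce the factorization, and finally approximate the Hamiltonian map by shears.

\subsection{Preliminaries}\label{sec:prelim}

Write $N=2n$. A \emph{sheet} is an affine subspace of $\R^N$ of codimension two on which $\omega$ is nondegenerate. A \emph{polyhedron} is a finite union of closed simplices, and a set of negative dimension is empty. In Lemmas~\ref{lem:collapse}--\ref{lem:compress} we fix a contractible open set $Y\subset\R^N$ and an open ball $B\subset Y$.

\begin{definition}[Small set]
A compact set $E\subset Y$ is \emph{small} if $E\subset\psi^{-1}(B)$ for some $\psi\in\Ham(Y)$.
\end{definition}

\begin{definition}[Shadow]\label{def:shadow}
Let $\Delta$ be a simplex with a distinguished facet $\Gamma$, and let $\Lambda$ be the union of its other facets. Let $\xi$ be the vector from the barycenter of $\Gamma$ to the opposite vertex. The \emph{shadow} of $S\subset\Delta$ is $\sh(S)=\Delta\cap(S+[0,\infty)\xi)$.
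\end{definition}

Motion along $\xi$ decreases the barycentric coordinates of all vertices of $\Gamma$. Hence a ray from a point of $\Delta$ in the direction $\xi$ leaves $\Delta$ through $\Lambda$, and $\sh(\Lambda)=\Lambda$.

We use two standard facts from differential topology. The flow of a vector field transverse to an embedded hypersurface $\Sigma$ maps a neighborhood of $\{0\}\times\Sigma$ in $\R\times\Sigma$ diffeomorphically onto a neighborhood of $\Sigma$ \cite[Theorem~9.20]{Lee}. By Sard's theorem, if $0$ is a regular value of a smooth map $G(x,\theta)$, then it is a regular value of $G(\cdot,\theta)$ for almost every $\theta$ \cite[Theorem~6.35]{Lee}.

\subsection{Proof of Theorem~\ref{thm:factor}}

The first lemma is where the positive codimension is used.

\begin{lemma}[Spiral]\label{lem:spiral}
Let $P$ be a sheet, let $\xi$ be parallel to $P$, and let $0\le\chi\in C_c^\infty(P)$. Let $f:P\to P$ be the time-one map of the vector field $\chi\xi$. For every open $W\subset\R^N$ containing $\supp\chi$, the map $f$ is a uniform limit on $P$ of elements of $\Ham(W)$.
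\end{lemma}

\begin{proof}
We have $f(z)=z+a(z)\xi$, where $a\ge0$ is smooth and vanishes outside $\supp\chi$. For $z\in\supp\chi$, the segment $[z,f(z)]$ lies in $\supp\chi$. Given $\delta>0$, put $b=\sqrt{a+\delta^2}-\delta$. This function is smooth and nonnegative, and $b^2=a-2\delta b\le a$.

Choose affine symplectic coordinates $(z,w)\in\R^{N-2}\times\CC$, $w=x+iy$, with $P=\{w=0\}$, and put $\ell(z)=\omega(\xi,z)$. The flow of $\delta^{-2}\ell(z)|w|^2$ conserves $\ell$ and $|w|$, so its time-one map is
\[
T(z,w)=\bigl(z+\delta^{-2}|w|^2\xi,\ e^{-2i\ell(z)/\delta^2}w\bigr).
\]
This symplectic map fixes $P$ pointwise. The flow of $H=\delta\,b(z)\,y$ takes $(z,0)$ to $(z,t\delta b(z))$. Therefore the flow of $H\circ T^{-1}$ takes $(z,0)$ to
\begin{equation}\label{eq:spiral}
\bigl(z+t^2b(z)^2\xi,\ \ t\delta\,b(z)\,e^{-2i\ell(z)/\delta^2}\bigr).
\end{equation}
At $t=1$ this is $(f(z),0)+O(\delta)$, uniformly in $z$.

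Fix $\rho\in C_c^\infty(W)$, independent of $\delta$, with $\rho=1$ near $\supp\chi$. If $z\in\supp\chi$, the curve~\eqref{eq:spiral} stays within $O(\delta)$ of $\supp\chi$ for $0\le t\le1$. If $z\notin\supp\chi$, then $H\circ T^{-1}$ vanishes near $(z,0)$. So for small $\delta$ all these curves are also orbits of $\rho\cdot(H\circ T^{-1})$.
\end{proof}

\begin{lemma}[Adding a simplex]\label{lem:collapse}
Let $\Delta\subset Y$ be a simplex lying in a sheet $P$, with $\Gamma,\Lambda,\xi$ as in Definition~\ref{def:shadow}. If $E$ is small and contains $\Lambda$ and $\sh(E\cap\Delta)$, then $E\cup\Delta$ is small.
\end{lemma}

\begin{proof}
Let $E\subset U=\psi^{-1}(B)$ with $\psi\in\Ham(Y)$. The set $Z=\{z\in\Delta:\sh(\{z\})\not\subset U\}$ is compact and disjoint from $E$. Choose $\chi\ge0$ with compact support in $(P\cap Y)\setminus E$ and $\chi=1$ on $Z$, and let $f$ be the time-one map of $\chi\xi$. Since $\chi=0$ on $\Lambda$, we have $f(\Delta)\subset\Delta$.

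Suppose that $z\in\Delta$ and $f(z)\in Z$. Then $[z,f(z)]\subset Z$, so $f(z)=z+\xi$. This forces $f(z)$ to be the vertex opposite $\Gamma$, which lies in $E$, a contradiction. Hence $f(\Delta)\subset\Delta\setminus Z\subset U$. By Lemma~\ref{lem:spiral}, some $g\in\Ham(Y\setminus E)$ also maps $\Delta$ into $U$. As $g$ fixes $E$, we get $\psi\circ g(E\cup\Delta)\subset B$.
\end{proof}

The next proof is Stallings' induction~\cite{Stallings}, with Lemma~\ref{lem:collapse} as its elementary move.

\begin{lemma}[Engulfing]\label{lem:engulf}
Let $E,Q\subset Y$ be polyhedra of dimension at most $N-3$. If $E$ is small and $Q$ is covered by finitely many sheets, then $E\cup Q$ is small.
\end{lemma}

\begin{proof}
We use induction on $j=\dim Q$, for all $E$ at once. The case $Q=\emptyset$ is trivial.

\emph{A homotopy.} Let $E\subset U=\psi^{-1}(B)$ with $\psi\in\Ham(Y)$, and put
\[
C=Q\times[0,1],\qquad C_0=(Q\times\{0\})\cup\bigl((Q\cap E)\times[0,1]\bigr).
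\]
Form $K=E\cup C$ by identifying $Q\times\{1\}$ with $Q$. There is a continuous map $F$ on $K$ with
\begin{equation}\label{eq:F}
F=\mathrm{id}\ \text{on }E\cup Q,\qquad F(C_0)\subset U,\qquad F(K)\subset Y .
\end{equation}
Indeed, a contraction of $U$ defines $F$ on $C_0$, constant on $Q\times\{0\}$, and $F$ extends over $C$ because $Y$ is contractible.

Triangulate $E\cup Q$ with $E$ and $Q$ as subcomplexes, order its vertices, and cut $[0,1]$ into intervals. Divide each prism $[u_0,\dots,u_d]\times[t,t']$ of $C$ into the usual simplices
\begin{equation}\label{eq:prism}
[u_0,\dots,u_i,u_i',\dots,u_d'],\qquad i=d,d-1,\dots,0,
\end{equation}
where primes mark the level $t'$. Replace $F$ by the map that has the same values at the vertices and is affine on each simplex. If the subdivisions are fine, \eqref{eq:F} still holds. It also survives small changes of the values at the \emph{free} vertices, meaning those outside $E\cup Q$.

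\emph{General position.} For almost every choice of the free values:
\begin{itemize}
\item[(a)] $F$ maps each simplex of $C$ bijectively onto a simplex lying in a sheet;
\item[(b)] $\dim(F(\alpha)\cap F(\beta))\le\dim\alpha+\dim\beta-N$ for distinct open simplices $\alpha,\beta$ of $K$.
\end{itemize}
For (a), a simplex of $C$ has at most $N-1$ vertices; complete their images to a list $x_0,\dots,x_{N-2}$ with auxiliary points. The non-free vertices span a simplex of $Q$, possibly empty, which by convexity lies in a single sheet. For some choice of the other points the list is an affine basis of that sheet. So the polynomial $\det(\omega(x_r-x_0,x_s-x_0))_{r,s\ge1}$ in those points is nonzero almost everywhere, which gives (a).

For (b), let $x\in\alpha$ and $x'\in\beta$. If their barycentric coordinates differ at some free vertex, then $F(x)-F(x')$ is a surjective affine function of the free values. Otherwise $F(x)-F(x')$ is a positive multiple of the difference of two distinct points of $E\cup Q$, and is never zero. Thus $0$ is a regular value of $F(x)-F(x')$ as a function of $x$, $x'$ and the free values, and Sard's theorem gives (b). Fix $F$ satisfying \eqref{eq:F}, (a) and (b).

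\emph{Crossing the homotopy.} Build $C$ from $C_0$ one time layer after another. In each layer, add the missing prisms in order of increasing dimension, and add their simplices in the order~\eqref{eq:prism}. Each new simplex $\Delta$ meets the part already built exactly in $\Lambda$, where $\Gamma$ is the facet omitting $u_i$.

Let $M$ be the union of $E$ and the image of the $j$-skeleton of the part already built. We claim that $M$ is small at every stage. Initially $M\subset U$. Suppose that $M$ is small and that $\Delta$ is the next simplex. By (b),
\[
M\cap F(\Delta)=F(\Lambda)\cup S,\qquad \dim S\le(j+1)+(N-3)-N=j-2,
\]
where the polyhedron $S$ is the closure of $M\cap F(\Delta\setminus\Lambda)$. Its shadow in $F(\Delta)$ is a polyhedron of dimension at most $j-1$, and lies in a sheet by (a). By the induction hypothesis, $M\cup\sh(S)$ is small. This set meets $F(\Delta)$ in $F(\Lambda)\cup\sh(S)$, which is its own shadow. So $M\cup F(\Delta)$ is small by Lemma~\ref{lem:collapse}, and it contains the next $M$. This proves the claim, and the last $M$ contains $E\cup Q$.
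\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Every compact subset of $Y$ that lies in a sheet $P$ is small.
\end{lemma}

\begin{proof}
Cover the set by finitely many $(N-2)$-simplices of a fine triangulation of $P$, all contained in $Y$. Any nonempty family of them has bounded union, so one member has a facet that belongs to no other member. Removing such members one at a time, we can number the simplices $\Delta_1,\dots,\Delta_r$ so that $\Delta_i$ has a facet $\Gamma_i$ belonging to none of $\Delta_1,\dots,\Delta_{i-1}$.

Let $Q$ be the $(N-3)$-skeleton of their union with the relative interiors of the $\Gamma_i$ removed. It is small by Lemma~\ref{lem:engulf} with $E=\emptyset$. The set $Q\cup\Delta_1\cup\dots\cup\Delta_{i-1}$ meets $\Delta_i$ exactly in the facets other than $\Gamma_i$. Hence Lemma~\ref{lem:collapse} adds $\Delta_1,\dots,\Delta_r$ in turn.
\end{proof}

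The set $Y$ to which we apply this is supplied by Darboux's construction.

\begin{lemma}[Thickening]\label{lem:thicken}
Let $X\subset\R^{2k}$ be open and contractible, and let $\sigma:X\to\R^N$ be a symplectic embedding. There are a contractible open set $Y\subset\R^N$ containing $\SC(X)$ and a symplectic embedding $\tau:Y\to\R^N$ with $\tau\circ\SC=\sigma$ on $X$.
\end{lemma}

\begin{proof}
It suffices to add one pair of variables $(s,t)=(q_{k+1},p_{k+1})$ and repeat. Since $X$ is contractible, the $\omega$-orthogonal complement of the tangent bundle of $\sigma(X)$ is a trivial symplectic bundle, so it has sections $e_1,e_2$ with $\omega(e_1,e_2)=1$. Choose functions $h,v$ near $\sigma(X)$ that vanish on $\sigma(X)$ and satisfy $X_h=e_1$, $X_v=e_2$ there. They exist locally, and a partition of unity patches them together.

As $dh(X_v)=1$ on $\sigma(X)$, the field $X_v$ is transverse to $\{h=0\}$ near $\sigma(X)$. On a neighborhood of $\sigma(X)$, let $u$ be the time along the flow of $X_v$, measured from this hypersurface. Then $u=0$ on $\sigma(X)$ and $\omega(X_u,X_v)=du(X_v)=1$ identically, so $X_u$ and $X_v$ commute. The map
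\[
\tau(z,s,t)=\phi_v^{\,s}\circ\phi_u^{-t}(\sigma(z))
\]
is defined on a contractible open set $\{z\in X,\ |(s,t)|<r(z)\}$ with $r>0$ continuous, and
\[
u\circ\tau=s,\qquad v\circ\tau=t,\qquad\partial_s\tau=X_v,\qquad\partial_t\tau=-X_u .
\]
These identities give $\omega(\partial_s\tau,\partial_t\tau)=1$ and $\omega(\partial_s\tau,\partial_z\tau)=\omega(\partial_t\tau,\partial_z\tau)=0$. The flows preserve $\omega$ in the $z$-directions, so $\tau^*\omega=\omega+ds\wedge dt$. Finally, $\tau$ has a continuous inverse on its image: read off $(s,t)$ from $(u,v)$, flow back, and apply $\sigma^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Take $Y$ and $\tau$ from Lemma~\ref{lem:thicken}, and open balls $B,B'$ centered at a point $c$ with $\overline B\subset B'\subset Y$. The maps
\[
x\mapsto\tau(c)+\frac{\tau(c+t(x-c))-\tau(c)}{t},\qquad 0<t\le1,
\]
are symplectic embeddings of $B'$, and the family extends smoothly to an affine map at $t=0$. The affine symplectic group is connected, so there is a smooth path $\tau_t$ of symplectic embeddings of $B'$ from the inclusion to $\tau$. Its velocity field preserves $\omega$ on the simply connected set $\tau_t(B')$, and is therefore Hamiltonian. Cutting off the Hamiltonian outside a neighborhood of $\tau_t(\overline B)$ gives $\Phi_0\in\Ham(\R^N)$ with $\Phi_0=\tau$ on $B$.

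The set $\SC(\mathcal D)$ lies in the sheet $\{q_n=p_n=0\}$, so by Lemma~\ref{lem:compress} some $\psi\in\Ham(Y)$ maps it into $B$. Transporting the Hamiltonian of $\psi$ by $\tau$ gives $\psi'\in\Ham(\tau(Y))$ with $\psi'\circ\tau=\tau\circ\psi$. Put $\Phi=(\psi')^{-1}\circ\Phi_0\circ\psi$. On $\mathcal D$ we obtain
\[
\Phi\circ\SC=(\psi')^{-1}\circ\tau\circ\psi\circ\SC=\tau\circ\SC=\sigma .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
Let $\mathcal G$ be the group of finite compositions of polynomial shears. The identity is a shear of both kinds, so the kinds can always be made to alternate. By Theorem~\ref{thm:factor}, it suffices to approximate a map $\Phi\in\Ham(\R^N)$ by elements of $\mathcal G$ on the compact set $A=\SC(\mathcal D)$.

Freeze the Hamiltonian of $\Phi$ on short time intervals. Approximate each frozen function in $C^1$ by a polynomial, on a closed ball whose interior contains all orbits starting in $A$. By Gronwall's inequality, the resulting composition of flows of polynomial Hamiltonians is defined on $A$ and arbitrarily close to $\Phi$ there. So it remains to approximate $\phi_H^t$, for a polynomial $H$, uniformly on compact subsets of its domain.

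Powers of linear forms span the polynomials, so $H$ is a finite sum of terms $c\,(a\cdot q+b\cdot p)^d$. The flow of each term lies in $\mathcal G$. If $b=0$, it is a shear. If $b\ne0$, choose a symmetric matrix $S$ with $Sb=a$. The term is then $c\,(b\cdot p)^d$ composed with the shear $(q,p)\mapsto(q,p+Sq)$, so its flow is a shear conjugated by a shear.

Composing the time-$h$ flows of the terms gives $G_h\in\mathcal G$ with
\[
G_h(x)=x+hX_H(x)+O(h^2)
\]
uniformly on compact sets. As for Euler's method, $(G_{t/m})^m\to\phi_H^t$ uniformly on compact subsets of the domain of $\phi_H^t$ when $m\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On compact subsets of a contractible open set, a symplectic embedding of positive codimension is the canonical embedding followed by a Hamiltonian map. Universal approximation by shear decoders then amounts to the convergence of a splitting method. For a star-shaped set the rescaling applies directly to a star-shaped neighborhood of $\SC(\mathcal D)$, and Lemmas~\ref{lem:spiral}--\ref{lem:compress} can be omitted. For a general contractible set, the only further symplectic ingredient is formula~\eqref{eq:spiral}. Because the spirals oscillate rapidly, the proof gives no useful bound on the number of layers, and obtaining one is a natural next question.

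\end{document}
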